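# A Short Proof of Identifiability for Double Triangular Latent Causal Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the observed distribution determines a causal graphical model with binary latent variables and arbitrary responses. Lee and Gu (2026) gave sufficient conditions built on a *double triangular* pattern in the latent-to-observed graph. Their proof discretizes the responses, evaluates a determinant recursively, invokes Kruskal's theorem, and recovers the graph through two inductions on partitions. We give a self-contained proof of their full result that needs none of these. An explicit product of centered indicators isolates each latent configuration, a comparison of coefficients matches the mixture components, and one chain of set inclusions matches the graphs. The same argument covers categorical latent variables under a rank condition, an extension conjectured by Lee and Gu.

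## 1 Introduction

Skills, diseases and other unobserved traits are usually studied through noisy measurements, each of which may reflect several traits at once. Before a causal graph among the traits can be interpreted, one must know that no other model produces the same measurements. This is the problem of *identifiability*.

For discrete latent variables, a classical sufficient condition gives each latent variable several pure children, that is, measurements with no other parent (e.g. Xu, 2017). Another approach assumes an oracle for the mixture components of the observed marginals (Kivva et al., 2021). Lee and Gu (2026) removed both requirements. They showed that two triangular blocks in the latent-to-observed graph identify the number of latent variables. A third block that measures every latent variable identifies this graph. If, in addition, no two child sets are nested, the whole model is identified. The result is nonparametric, has no exceptional set of parameters, and imposes none of these conditions on the competing model.

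This paper proves the same result from first principles. Its only tool from linear algebra is that $r$ linearly independent vectors cannot lie in the span of fewer than $r$ vectors.

**Organization and main contributions.** Section 2 fixes the model, and Section 3 contains the following results.

(a) We give *short and complete proofs* of Theorems 1 and 2 of Lee and Gu (2026), keeping their numbering. Two observations account for the savings. First, a triangular block yields an explicit unbiased estimator of the indicator of each latent configuration, on any sample space (Lemma 1). Second, triangularity traps a child set of the competing model between two copies of a true child set (equation (11)).

(b) We obtain *two extensions* from the same proof. One is the monotone variant of Lee and Gu, and the other is the categorical version that they conjectured.

Section 4 concludes.

### 1.1 Other related works

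**Uniqueness of mixtures.** Kruskal's (1977) theorem is the standard tool for identifying latent class models, with continuous responses handled by binning (Allman et al., 2009). The case needed here has two linearly independent factors and is older and easier (Harshman, 1972; see also Leurgans et al., 1993). Step 1 of our proof is an argument of this classical type, written out for measures. Other nonparametric arguments that avoid Kruskal's theorem appear in Bonhomme et al. (2016) and Vandermeulen and Scott (2019).

**Centered products.** Xu (2017) shifted binary response probabilities so that their products vanish on selected latent classes. Lemma 1 builds on that idea, with the centering and the events both chosen for one target configuration. Each of its factors is the familiar unbiased correction from randomized response (Warner, 1965).

**Labeling mixture components.** Zhang, Wang and Gu (2026) recover latent coordinates from the sets of responses that distinguish two configurations, assuming that no child sets are nested. We use the same sets, and our Step 3 shortens their argument. Step 2 must also handle nested child sets. Appendix A compares our proof with the closest works.

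## 2 Background

### 2.1 Model setup and assumptions

Let $G$ be a directed acyclic graph on observed variables $X=(X_1,\dots,X_J)$ and latent variables $H=(H_1,\dots,H_K)\in\{0,1\}^K$. Each $X_j$ takes values in an arbitrary measurable space $\mathcal X_j$. This includes the separable metric spaces of Lee and Gu (2026), whose three assumptions we adopt.

**Assumption 1 (Measurement model).** Every edge of $G$ starts at a latent variable.

The edges thus form a latent graph $\Lambda$ and a bipartite graph $\Gamma$. We regard $\Gamma$ as a $J\times K$ binary matrix, with $\gamma_{j,k}=1$ exactly when $H_k\to X_j$.

**Assumption 2 (Markov property and faithfulness).** The law $\mathbb P$ of $(X,H)$ factorizes along $G$, and its conditional independences are exactly the d-separations of $G$.

**Assumption 3 (Nondegeneracy).**

(a) Every configuration of $H$ has positive probability.

(b) For each $j$, distinct configurations of the parents of $X_j$ give distinct conditional laws of $X_j$.

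(c) No column of $\Gamma$ is zero.

A model satisfying Assumptions 1–3 is called a *binary latent causal model* (BLCM).

### 2.2 Objective: Identifiability

Write $\pi_h=\mathbb P(H=h)$, and let $\mathbb P_{j,h}$ be the law of $X_j$ given $H=h$. An *alternative* is any BLCM with the same law of $X$ as the true model. Its components carry a tilde.

**Definition 1 (Identifiability).**

(a) $K$ is identifiable if every alternative has $\tilde K\ge K$.

(b) $\Gamma$ is identifiable if every alternative with $\tilde K=K$ has $\tilde\Gamma=\Gamma$ after its latent variables are renumbered.

(c) $\Lambda$ and $\mathbb P$ are identifiable if, after this renumbering, $\tilde\Lambda$ is Markov equivalent to $\Lambda$, and $\pi_h=\tilde\pi_{\tau(h)}$ and $\mathbb P_{j,h}=\tilde{\mathbb P}_{j,\tau(h)}$ for all $j,h$. Here $\tau(h)=(\tau_1(h_1),\dots,\tau_K(h_K))$ for some permutations $\tau_k$ of $\{0,1\}$.

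This is Lee and Gu's notion of identifiability up to label permutation, sign-flipping and Markov equivalence.

### 2.3 Notations

Let $[J]=\{1,\dots,J\}$ and $X_S=(X_j)_{j\in S}$. Let $h^{(k)}$ be $h$ with its $k$th coordinate flipped. The *child set* of $H_k$ is $C_k=\{j:\gamma_{j,k}=1\}$. Linear independence of probability measures refers to the vector space of finite signed measures.

The assumptions have two immediate consequences. The responses are independent given $H$, so the law of $X$ is

$$\sum_h \pi_h\,\mathbb P_{1,h}\otimes\cdots\otimes\mathbb P_{J,h}. \tag{1}$$

Also, $\mathbb P_{j,h}\ne\mathbb P_{j,g}$ exactly when $h$ and $g$ differ at a parent of $X_j$. That is,

$$\{j:\mathbb P_{j,h}\neq\mathbb P_{j,g}\}=\bigcup_{k:\,h_k\ne g_k}C_k. \tag{2}$$

## 3 Main Identifiability Results

### 3.1 Sufficient Condition

**Definition 2 (Triangular blocks).** A set $S$ of $K$ rows of $\Gamma$ is a *triangular block* if the latent variables can be numbered, and $S$ listed as $j_1,\dots,j_K$, so that for all $k,l$,

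$$j_k\in C_k,\qquad\text{and}\qquad j_k\in C_l\ \Longrightarrow\ l\le k. \tag{3}$$

The matrix $\Gamma$ is *double triangular* if it has two disjoint triangular blocks $S_1,S_2$, whose numberings may differ. We then put $S_3=[J]\setminus(S_1\cup S_2)$.

Condition (3) says that the block is lower triangular with unit diagonal. The first result concerns the number of latent variables.

**Theorem 1 (Lee and Gu, 2026).** *If the true $\Gamma$ of a BLCM is double triangular, then $K$ is identifiable.*

Both main theorems rest on the following construction.

**Lemma 1 (Isolating a configuration).** *Let $S$ be a triangular block. For each $h$ there is a bounded measurable function $f_h$ such that*

$$\mathbb E[f_h(X_S)\mid H=g]=\mathbf 1\{g=h\}\quad\text{for all } g. \tag{4}$$

*In particular, the $2^K$ conditional laws of $X_S$ given $H$ are linearly independent.*

*Proof.* Use the numbering in (3). For each $k$, (2) provides a measurable $B_k\subseteq\mathcal X_{j_k}$ for which $p_k=\mathbb P_{j_k,h}(B_k)$ and $q_k=\mathbb P_{j_k,h^{(k)}}(B_k)$ differ. Set

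$$f_h(X_S)=\prod_{k=1}^K\frac{\mathbf 1\{X_{j_k}\in B_k\}-q_k}{p_k-q_k}. \tag{5}$$

Given $H=g$, the factors are independent. If $g=h$, each has mean one. Otherwise, let $k$ be the first coordinate at which $g$ and $h$ differ. Then $g$ agrees with $h^{(k)}$ in coordinates $1,\dots,k$, which include all parents of $X_{j_k}$. So the $k$th factor has mean zero, and (4) follows.

Finally, integrating $f_h$ against a vanishing linear combination of the conditional laws shows that its $h$th coefficient is zero. ∎

*Proof of Theorem 1.* Let $\mu_h,\nu_h,\rho_h$ be the laws of $X_{S_1},X_{S_2},X_{S_3}$ given $H=h$. If $S_3$ is empty, $\rho_h$ is the unit mass on a one-point space. Take any alternative, index its configurations by $a\in\{0,1\}^{\tilde K}$, and split $X$ into the same three blocks. By (1),

$$\sum_h\pi_h\,\mu_h\otimes\nu_h\otimes\rho_h=\sum_a\tilde\pi_a\,\tilde\mu_a\otimes\tilde\nu_a\otimes\tilde\rho_a. \tag{6}$$

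Take $f_h$ from Lemma 1 for $S_1$, and put $c_{h,a}=(\tilde\pi_a/\pi_h)\int f_h\,d\tilde\mu_a$. For measurable sets $A,B$, integrate $\pi_h^{-1}f_h(x_{S_1})\mathbf 1_A(x_{S_2})\mathbf 1_B(x_{S_3})$ against both sides of (6). By (4), only one term survives on the left:

$$\nu_h(A)\,\rho_h(B)=\sum_a c_{h,a}\,\tilde\nu_a(A)\,\tilde\rho_a(B). \tag{7}$$

Taking $B$ to be the whole space gives

$$\nu_h=\sum_a c_{h,a}\,\tilde\nu_a. \tag{8}$$

By Lemma 1 for $S_2$, the $2^K$ measures $\nu_h$ are linearly independent. They lie in the span of $2^{\tilde K}$ measures, so $\tilde K\ge K$. ∎

Identifying the latent graph takes one more condition.

**Definition 3 (Subset condition).** $\Gamma$ satisfies the *subset condition* if $C_k\subseteq C_l$ implies $k=l$.

**Theorem 2 (Lee and Gu, 2026).** *Suppose that in a BLCM with given $K$, (i) the true $\Gamma$ is double triangular, and (ii) every $C_k$ meets $S_3$. Then $\Gamma$ is identifiable. If the true $\Gamma$ also satisfies the subset condition, then $\Lambda$ and $\mathbb P$ are identifiable.*

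*Proof.* Take an alternative with $\tilde K=K$, and keep the notation of the previous proof.

*Step 1: Match the mixture components.* By (8), the $2^K$ measures $\tilde\nu_a$ span a space of dimension at least $2^K$, so they are linearly independent. Substitute (8) into the left side of (7) and compare coefficients of $\tilde\nu_a$. This gives $c_{h,a}\rho_h(B)=c_{h,a}\tilde\rho_a(B)$ for all $B$, so

$$c_{h,a}\neq0\ \Longrightarrow\ \tilde\rho_a=\rho_h.$$

The $\rho_h$ are distinct by (ii) and (2). Hence the $2^K$ sets $\{a:c_{h,a}\ne0\}$ are pairwise disjoint, and they are nonempty by (8). There are only $2^K$ values of $a$, so each set is a singleton $\{\sigma(h)\}$ and $\sigma$ is a bijection.

Thus $\rho_h=\tilde\rho_{\sigma(h)}$. Also $\nu_h=\tilde\nu_{\sigma(h)}$, since (8) makes these two probability measures proportional. Now marginalize the third block out of (6) and compare coefficients of the independent measures $\nu_h$. This gives $\pi_h\mu_h=\tilde\pi_{\sigma(h)}\tilde\mu_{\sigma(h)}$. Taking total masses and then marginals, we obtain

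$$\pi_h=\tilde\pi_{\sigma(h)},\qquad \mathbb P_{j,h}=\tilde{\mathbb P}_{j,\sigma(h)}\qquad\text{for all } j,h. \tag{9}$$

*Step 2: Match the child sets.* Both models satisfy (2), so (9) gives

$$\bigcup_{k:\,h_k\ne g_k}C_k=\bigcup_{m:\,\sigma(h)_m\ne\sigma(g)_m}\tilde C_m\qquad\text{for all } h,g. \tag{10}$$

Choosing $h,g$ to differ in one coordinate shows that every true child set is a union of alternative child sets. Choosing $\sigma(h),\sigma(g)$ to differ in one coordinate shows that every alternative child set is a union of true ones.

Use the numbering (3) for $S_1$, and fix $k$. Since $j_k\in C_k$, we can choose first $m$ and then $l$ such that

$$j_k\in C_l\subseteq\tilde C_m\subseteq C_k. \tag{11}$$

By (3), $j_k\in C_l$ gives $l\le k$, while $j_l\in C_l\subseteq C_k$ gives $k\le l$. Therefore $l=k$ and $\tilde C_m=C_k$.

The sets $C_1,\dots,C_K$ are distinct, because $j_k\in C_k\setminus C_l$ for $l>k$. So they are the $K$ sets $\tilde C_m$ in some order, and $\Gamma$ is identifiable.

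*Step 3: Match the latent coordinates.* Renumber the alternative so that $\tilde C_k=C_k$ for all $k$, and assume the subset condition. Suppose $h$ and $g$ differ only in coordinate $l$. If $\sigma(h)_k\ne\sigma(g)_k$, then (10) gives $C_k\subseteq C_l$, and so $k=l$. Hence $\sigma(h)_k$ depends on $h_k$ alone:

$$\sigma(h)=(\tau_1(h_1),\dots,\tau_K(h_K)).$$

Each $\tau_k$ is a bijection because $\sigma$ is. With (9), this identifies $\mathbb P$.

In particular, $H$ and $\tilde H$ satisfy the same conditional independences. Observed vertices have no children, so d-separation among latent vertices is the same in $G$ as in $\Lambda$, and likewise in the alternative. By Assumption 2, $\Lambda$ and $\tilde\Lambda$ have the same d-separations. They are therefore Markov equivalent. ∎

**Example 1.** Let $K=2$, and let the rows of $\Gamma$ be $(1,0),(1,1),(0,1),(1,1),(1,1)$. All hypotheses of Theorem 2 hold with $S_1=\{1,2\}$, $S_2=\{3,4\}$ and $S_3=\{5\}$. For binary responses, $f_{(1,1)}$ on $S_1$ is a multiple of

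$$\big(X_1-\mathbb E[X_1\mid H_1=0]\big)\big(X_2-\mathbb E[X_2\mid H=(1,0)]\big).$$

The first factor removes both configurations with $H_1=0$, and the second removes $(1,0)$. If the third row is changed to $(1,0)$, then $C_2\subsetneq C_1$. The subset condition fails, but Steps 1 and 2 still identify $\Gamma$.

**Remark 1 (Scope of the alternatives).** Conditions (i), (ii) and the subset condition were used only for the true model. If an alternative is itself double triangular, applying Theorem 1 in both directions gives $\tilde K=K$. This is Proposition 2 of Lee and Gu (2026).

### 3.2 Extensions

The next two results are not needed for Theorems 1 and 2, and are proved in Appendix B. The first replaces the subset condition by an ordering. Fix measurable sets $U_j\subseteq\mathcal X_j$. Call a BLCM *monotone* if $\mathbb P_{j,h}(U_j)$ strictly increases whenever a parent of $X_j$ changes from $0$ to $1$.

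**Proposition 1 (Monotone models; Lee and Gu, 2026).** *A monotone BLCM satisfying (i) and (ii) is identifiable among monotone alternatives, and no sign-flipping occurs.*

Next, let each $H_k$ take values in a finite set $\Omega_k$ with at least two elements, and put $\Omega=\prod_k\Omega_k$. A *categorical model* is a model of this kind satisfying Assumptions 1–3. For a double triangular $\Gamma$, consider the following condition.

**(R)** For each of $S_1$ and $S_2$, numbered as in (3), and for each $k$, the $|\Omega_k|$ laws $\mathbb P_{j_k,h}$ obtained by varying $h_k$ are linearly independent, for every fixed value of the other coordinates.

Condition (R) is automatic for binary latent variables, because two distinct probability measures are linearly independent.

**Proposition 2 (Categorical latent variables).** *Suppose that a categorical model satisfies (i) and (R), and consider any categorical model with the same law of $X$.*

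*(a) We have $|\tilde\Omega|\ge|\Omega|$.*

*(b) If (ii) holds, $|\tilde\Omega|=|\Omega|$ and $\tilde K\le K$, then $\tilde K=K$ and $\tilde\Gamma=\Gamma$ after renumbering.*

*(c) If the subset condition holds as well, the two models agree up to this renumbering, bijections $\Omega_k\to\tilde\Omega_k$, and Markov equivalence.*

Lee and Gu (2026, Section 5) conjectured a categorical extension under a full-rank condition on the law of each $X_j$ given its parents. Linear independence of these laws across all parent configurations implies (R), so Proposition 2 establishes that extension. Their Appendix G anticipates (R), in determinant form, for square probability tables.

## 4 Discussion

The proof shows what each hypothesis does. The first triangular block isolates a configuration, and the second allows coefficients to be compared. The third block prevents two true configurations from sharing an alternative one. Triangularity then determines the child sets, and the subset condition prevents the coding of one latent variable from depending on another. Faithfulness is used only to pass from the latent distribution to $\Lambda$.

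We have not revisited the necessary conditions of Lee and Gu, and our argument does not close the gap between those and the sufficient ones. Since the functions (5) are explicit, it would also be natural to ask whether they lead to quantitative stability bounds.

## Appendix

### A Detailed literature review

**Comparison to Lee and Gu (2026).** The statements of Theorems 1 and 2, the split into three blocks, and the order of the three steps are theirs. The arguments differ as follows.

| Task | Lee and Gu | This paper |
|---|---|---|
| General responses | Discretization, undone by countable separating classes (their Lemma 2) | No separate argument |
| Triangular blocks | Induction on a $2^K\times2^K$ block determinant (their Lemma 1) | The product (5) |
| Mixture components | Kruskal's theorem, quoted (their Lemma 3) | Coefficients in (6)–(8) |
| Bipartite graph | Induction on partitions (their Lemma 4), then a backward induction for each row | The inclusions (11) |
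| Latent coordinates | Clustering and merging columns | One use of (10) |

Avoiding discretization also removes a delicate point. Their proof of Theorem 1 replaces each response by one indicator, but an indicator need not inherit Assumption 3(b). For example, take the three permutations of the law $(\tfrac12,\tfrac14,\tfrac14)$ on three points. Every event has equal probability under two of them. In (5), each event has to separate only two laws and may change with $h$, so this issue does not arise.

**Comparison to Zhang, Wang and Gu (2026).** Their Theorem 1 allows more general blocks, but it is generic, parametric, and based on Kruskal's theorem. Their labeling argument is nonparametric and starts from the sets in (2). It uses the subset condition to recognize pairs of configurations that differ in one coordinate, and then recovers each coordinate from connected components. The first assertion of Theorem 2 has no subset condition. There, a child set need not be minimal among the nonempty sets in (2), as the modified graph in Example 1 shows. The inclusions (11) handle this case.

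**Comparison to Kivva et al. (2021).** Given a mixture oracle and distinct child sets, they recover $\Gamma$ by counting the components of every marginal and applying inclusion–exclusion. A count of this kind could replace Step 2, but triangularity makes it unnecessary. In the language of lattices, (11) shows that each $C_k$ is join-irreducible among the unions of child sets. It then uses the standard fact that such an element belongs to every generating family.

### B Proof of the extensions

*Proof of Proposition 1.* Apply Steps 1 and 2 of the proof of Theorem 2, and number both models so that $\tilde C_k=C_k$ and (3) holds for $S_1$. Suppose that $\sigma$ is not the identity. Let $k$ be the smallest index such that $\sigma(h)_k\ne h_k$ for some $h$. Fix such an $h$, and put $g=h^{(k)}$ and $j=j_k$.

The vectors $h,g,\sigma(h),\sigma(g)$ all agree in the coordinates below $k$. Since $\mathbb P_{j,h}\ne\mathbb P_{j,g}$, (9) shows that $\sigma(h)$ and $\sigma(g)$ differ at a parent of $X_j$. By (3), this can only be coordinate $k$. Thus $\sigma(h)_k=g_k$ and $\sigma(g)_k=h_k$. Monotonicity now gives strictly opposite signs to

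$$\mathbb P_{j,h}(U_j)-\mathbb P_{j,g}(U_j)\qquad\text{and}\qquad\tilde{\mathbb P}_{j,\sigma(h)}(U_j)-\tilde{\mathbb P}_{j,\sigma(g)}(U_j),$$

although they are equal by (9). Hence $\sigma$ is the identity. Then (9) identifies $\mathbb P$, and the last paragraph of Step 3 identifies $\Lambda$. ∎

*Proof of Proposition 2.* We first extend Lemma 1 to the blocks $S_1$ and $S_2$. If probability measures $P_1,\dots,P_d$ are linearly independent, the linear map $\phi\mapsto(\int\phi\,dP_i)_{i\le d}$ from bounded measurable functions to $\mathbb R^d$ is onto. Otherwise, a nonzero vector orthogonal to its image would give a linear relation among the $P_i$.

Fix $h$. By (R), for each $k$ there is therefore a bounded $\phi_k$ with mean one under $\mathbb P_{j_k,h}$, and mean zero under every law obtained by changing only $h_k$. Put $f_h=\prod_k\phi_k(X_{j_k})$. Given $H=h$, every factor has mean one. If $g$ first differs from $h$ in coordinate $k$, then by (3), $\mathbb P_{j_k,g}$ is the law obtained by changing $h_k$ to $g_k$. The $k$th factor then has mean zero given $H=g$. So (4) holds, and with it the linear independence in Lemma 1.

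Equations (1) and (2) hold for categorical models. The proof of Theorem 1, with $|\Omega|$ and $|\tilde\Omega|$ in place of $2^K$ and $2^{\tilde K}$, gives (a).

Under the hypotheses of (b), Step 1 gives a bijection $\sigma:\Omega\to\tilde\Omega$ satisfying (9). Step 2 finds the $K$ distinct sets $C_k$ among the $\tilde K\le K$ sets $\tilde C_m$, which proves (b).

Under the subset condition, Step 3 writes $\sigma$ as a product of maps $\tau_k:\Omega_k\to\tilde\Omega_k$. Each is a bijection because $\sigma$ is. The last paragraph of Step 3 gives Markov equivalence, which proves (c). ∎
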